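\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\Ds}{\mathsf{D}}
\newcommand{\pw}{\pi_{\mathrm w}}
\newcommand{\pb}{\pi_{\mathrm b}}
\newcommand{\cb}{c_{\mathrm b}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Random feature neural networks learn Black-Scholes type PDEs at the Shannon capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
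This article determines how many random features and observations are needed to learn the Kolmogorov equations of non-degenerate exponential L\'evy models with arbitrary bounded payoffs. Errors are measured in the uniform norm or under the least favourable input distribution. For every such model and every compact domain, we prove that random feature networks trained by least squares are minimax optimal among all algorithms, up to a polynomial factor in the cost. On a $d$-dimensional hypercube we obtain the exact learning curve. With $\exp(d\Cs+z\sqrt{d\Ds})$ features or observations, the worst-case error converges to the Gaussian tail probability at $z$. Here $\Cs$ and $\Ds$ are the capacity and the dispersion of the amplitude-constrained Gaussian channel. We also give a necessary and sufficient condition for the absence of the curse of dimensionality. Finally, polynomially many isotropic features are shown to explain a vanishing fraction of the variance of a max-call price, which answers a question of Gonon in the negative.
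\end{abstract}

\section{Introduction}

Neural networks are widely used to learn solutions of high-dimensional partial differential equations (PDEs). A basic test case is the Black-Scholes PDE and its extension to exponential L\'evy models. In logarithmic prices, the solution at maturity $T$ is
\begin{equation}\label{eq:H}
H_\Phi(x)=\E[\Phi(x+V)],\qquad x\in\R^d,
\end{equation}
where $\Phi$ is the payoff and $V$ is the value of the driving L\'evy process at time $T$. If $\Phi$ is a small network, then deep networks approximate $H_\Phi$ without the curse of dimensionality \citep{GHJW}, and empirical risk minimizers generalize \citep{BGJ}. These results do not say how to compute the minimizer. For random feature networks \citep{HCS,RR} this difficulty disappears, since the hidden layer is sampled and training is linear regression.

\citet{G} used this to give a full error analysis on the hypercube $[-M,M]^d$, for arbitrary input distributions and with constants polynomial in $d$. His hypotheses are $\|\Phi\|_{L^1}\le cd^p$ and $|\E[e^{i\xi\cdot V}]|\le e^{-C\|\xi\|^2}$ with $C>2^{-3/2}/\pi$. They are restrictive. By Fourier inversion the density of $V$ is at most $(4\pi C)^{-d/2}$, so every solution covered satisfies $|H_\Phi|\le cd^p2^{-d/4}$. On the basis of an experiment with a max-call option, \citet[Section~5.3]{G} suggests that the hypotheses can be relaxed, and that the bounds remain valid for that option.

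We determine what happens for payoffs of order one and at any positive volatility. The answer is governed by the noisy channel $x\mapsto x+V$. Suppose that the Gaussian part of $V$ has covariance at least $\sigma^2I_d$. Let $\Cs$ and $\Ds$ be the capacity and dispersion of the scalar Gaussian channel with amplitude constraint $M/\sigma$, and let $Q$ be the standard normal tail function. We show that Gonon's network, unchanged, reaches a fixed uniform accuracy $\epsilon\in(0,1)$ on the hypercube, for all such models and all $|\Phi|\le1$, with a minimal number $N$ of nodes given by
\begin{equation}\label{eq:main}
\log N=d\,\Cs+Q^{-1}(\epsilon)\sqrt{d\,\Ds}+o(\sqrt d).
\end{equation}
The same expansion holds for the number of observations needed for prediction error $\epsilon$ under the least favourable input distribution. Neither term can be improved by another algorithm, or by training all weights of a network of polynomial depth (Theorem~\ref{thm:cube}).

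The article makes three further contributions. Firstly, optimality is not particular to the hypercube or to large $d$. For each model there is one weight distribution with which random features match every competing method on every compact domain, up to a polynomial factor (Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:learn}). For Black-Scholes models it is a multivariate $t$-distribution. Secondly, this yields a criterion for polynomial complexity (Theorem~\ref{thm:tract}). On the hypercube with covariance $\sigma^2I_d$ it reads $M^2/\sigma^2=O(\log(d)/d)$. Thirdly, failure of polynomial bounds is not confined to worst-case payoffs and inputs. For the max-call with uniformly distributed inputs, polynomially many isotropic features are asymptotically no better than a constant (Theorem~\ref{thm:max}).

The bounds of \citet{G} have been extended to Banach spaces, Sobolev norms, non-linear PDEs and stochastic control by \citet{NS}, \citet{DMSW}, \citet{MG} and \citet{HFG}. These works give upper bounds in terms of smoothness norms of the target. The closest two-sided result we know of is due to \citet{HSSV}. It treats Lipschitz and Sobolev classes under the uniform distribution and determines $\log N$ up to a constant factor. Lower bounds by dimension counting appear in \citet{Barron} and \citet{YS}. That isotropic features only fit low-degree polynomials was proved for inputs on the sphere by \citet{GMMM}; see \citet{DWY} for kernel regression under more general inputs.

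From information theory we borrow random coding \citep{Shannon} and the methods of second-order asymptotics \citep{Hayashi,PPV}. The quantity $\delta(K)$ in which our bounds are stated is essentially the inverse of the smooth max-information of a channel. Its relation to coding, and its second-order expansion for finite alphabets, are in \citet{CRBT}. The main new step is to show that ridge functions with random directions, sampled without knowledge of the payoff or the domain, attain this information-theoretic limit. We damp the transition density by a harmonic mean and then separate variables with complex powers. The resulting Fourier norm is controlled by the mass of the damping function alone.

Section~\ref{sec:prelim} collects two known results. Section~\ref{sec:approx} proves the approximation bounds and Section~\ref{sec:learn} the learning bounds. Section~\ref{sec:pde} applies them to PDEs on the hypercube and closes with the max-call example.

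\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, $\hat f$ for the unitary Fourier transform with kernel $(2\pi)^{-d/2}e^{-iy\cdot\xi}$, and $T_L(u)=\max(\min(u,L),-L)$. The set of Borel functions $\Phi\colon\R^d\to[-1,1]$ is $\Bc$. Throughout, $\Xc\subset[-M,M]^d$ is compact and non-empty, and $Z$ is standard normal, of the dimension required by the context. For a random continuous function $f$ we use the seminorm
\[
[f]_\Xc=\max\Big\{\E\big[\sup_{x\in\Xc}|f(x)|\big],\ \sup_{x\in\Xc}\E[f(x)^2]^{1/2}\Big\}.
\]
Numbered references to \citet{G} follow the arXiv version of June 2021.

\section{Random neural networks: known results}\label{sec:prelim}

Let $\varrho(u)=\max(u,0)$. A random neural network with $N$ nodes is
\[
H^{A,B}_W(x)=\sum_{j=1}^NW_j\varrho(A_j\cdot x+B_j),
\]
where all $A_j$ and $B_j$ are independent, $A_j$ has density $\pw$ and $B_j$ has density $\pb$. As in \citet{G}, we assume that for some $\cb>0$ and $k\in\N$
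\begin{equation}\label{eq:bias}
1\le \cb(1+|u|)^k\,\pb(u),\qquad u\in\R .
\end{equation}
Set $m=\lceil(k+3)/2\rceil$. We fix $\nu>1$ and write $t_\nu(0,S)$ for the multivariate $t$-distribution with $\nu$ degrees of freedom and scale matrix $S$. In Sections~\ref{sec:prelim} and~\ref{sec:approx}, $c$ denotes constants depending only on $k$ and $\nu$.

\begin{proposition}[Gonon]\label{prop:G}
Let $\pw$ be even and strictly positive. Suppose that $F(x)=\int e^{ix\cdot\xi}G(\xi)d\xi$ is real-valued and that $\mathcal I=\int(1+\|\xi\|^2)^m|G(\xi)|^2\pw(\xi)^{-1}d\xi<\infty$. Then there are output weights $W$, measurable with respect to $(A,B)$, such that
\[
[H^{A,B}_W-F]_\Xc^2\le c\,\cb\big((1+M)^2d\big)^{m+1}\,\mathcal I/N .
\]
\end{proposition}

\begin{proof}
Since $m\ge2$, the Cauchy-Schwarz inequality gives $\int(1+\|\xi\|^2)|G|<\infty$. Under this condition, \citet[Theorem~2.1 and Corollary~2.4]{G} give $[H^{A,B}_W-F]_\Xc\le4(M\sqrt d+1)\sqrt{I/N}$, where
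\[
I=\max(16,M^2)\int\big[\beta(M\|\xi\|_1)\|\xi\|_1^2+(\beta(1)-\beta(-1))\max(1,\|\xi\|^2)\big]\frac{(|G(\xi)|+|G(-\xi)|)^2}{\pw(\xi)}d\xi
\]
and $\beta(r)=2\int_{-r}^0\pb(u)^{-1}du$. Now use $|\beta(r)|\le2\cb(1+|r|)^{k+1}$, $\|\xi\|_1\le\sqrt d\|\xi\|$ and the evenness of $\pw$.
\end{proof}

\begin{proposition}[{\citealp[Theorem~1]{MVZ}}]\label{prop:MVZ}
Let $(U,Y)$ be an $\R^N\times\R$-valued random variable with $\E[Y^2|U]\le L^2$. Let $\widehat W$ be the least squares solution of minimal norm computed from $n$ further independent copies of $(U,Y)$. Then
\[
\E[(T_L(\widehat W\cdot U)-Y)^2]\le\inf_{w\in\R^N}\E[(w\cdot U-Y)^2]+\frac{8L^2N}{n+1}.
\]
\end{proposition}

\section{Sharp approximation bounds}\label{sec:approx}

We call $V$ \emph{$\sigma$-non-degenerate} if it has the law of $\sigma Z+V'$, with $\sigma>0$ and $V'$ independent of $Z$. This is assumed from now on. Then $V$ has a smooth, strictly positive density $p$. With $p_x=p(\cdot-x)$, formula \eqref{eq:H} reads $H_\Phi(x)=\int\Phi p_x$. For $K\ge1$ define
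\begin{equation}\label{eq:delta}
\delta(K)=\delta_{V,\Xc}(K)=\inf\Big\{\sup_{x\in\Xc}\int_{\R^d}(p_x-g)^+dy\ \Big|\ g\ge0,\ \int_{\R^d}g\,dy\le K\Big\}.
\end{equation}
This is the mass that must be cut from the transition densities so that they all fit under one function of mass $K$. It is non-increasing in $K$ and does not change when a constant vector is added to $V$.

\subsection{Upper bounds for random neural networks}

The weight distribution is built from complex powers of $p$. Put
\[
\omega(ds)=\frac{ds}{\cosh(\pi s)},\qquad\psi_s=p^{1/2+is},\qquad\pi_V(\xi)=\int_\R|\hat\psi_s(\xi)|^2\omega(ds).
\]
Since $\omega$ is a symmetric probability measure, $\|\psi_s\|_{L^2}=1$ and $\overline{\psi_s}=\psi_{-s}$, the function $\pi_V$ is an even probability density. Let $\pi_V^*$ be the average of the standard normal density and the probability density proportional to $(1+\|\xi\|^2)^m\pi_V(\xi)$. Lemma~\ref{lem:dom} below shows that the latter exists.

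\begin{theorem}\label{thm:upper}
Let $\kappa=c\,\cb((1+M)(1+\sigma^{-1})d)^{2m+2}$ with $c$ sufficiently large. Suppose that
\begin{itemize}
\item[(a)] $\pw=\pi_V^*$, or
\item[(b)] $V$ is Gaussian with covariance $S\succeq\sigma^2I_d$ and $A_1\sim t_\nu(0,S^{-1})$.
\end{itemize}
Then for all $\Phi\in\Bc$, $K\ge1$ and $N\in\N$ there are output weights $W$, measurable with respect to $(A,B)$, such that
\begin{equation}\label{eq:upper}
[H^{A,B}_W-H_\Phi]_\Xc\le\delta(K)+2\Big(\frac{\kappa K}N\Big)^{1/3}.
\end{equation}
\begin{itemize}
\item[(c)] If $A_1\sim t_\nu(0,I_d)$, then \eqref{eq:upper} holds for every $\sigma$-non-degenerate $V$, with $\delta_{\sigma Z,\Xc}$ in place of $\delta$ and $\kappa$ multiplied by $(\sigma+\sigma^{-1})^{k+1}$.
\end{itemize}
\end{theorem}

\begin{remark}
The weight distribution never depends on $\Phi$, $\Xc$, $K$ or $N$. In case (c) it is the distribution of \citet{G} and does not depend on the model either.
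\end{remark}

\begin{lemma}\label{lem:dom}
The density $\pi_V^*$ is well defined. In cases (a) and (b), for almost every $\xi$,
\[
(1+\|\xi\|^2)^m\pi_V(\xi)\le c\,d^{m+1}(1+\sigma^{-2})^m\,\pw(\xi).
\]
\end{lemma}

\begin{proof}
(a) Differentiating the Gaussian factor in the convolution $p$ gives
\[
(\partial_l^jp/p)(V)=(-\sigma)^{-j}\,\E[\mathrm{He}_j(Z_l)\,|\,V],
\]
where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. With $z=\frac12+is$, Fa\`a di Bruno's formula gives
\[
\partial_l^m\psi_s=\psi_s\sum_{\mathcal P}z(z-1)\cdots(z-|\mathcal P|+1)\prod_{E\in\mathcal P}\frac{\partial_l^{|E|}p}{p},
\]
where $\mathcal P$ ranges over the partitions of $\{1,\dots,m\}$. As $|\psi_s|^2=p$, the inequalities of H\"older and Jensen yield $\|\partial_l^m\psi_s\|_{L^2}\le c(1+|s|)^m\sigma^{-m}$. Plancherel's theorem and $\|\xi\|^{2m}\le d^{m-1}\sum_l\xi_l^{2m}$ now show that $\int(1+\|\xi\|^2)^m\pi_V\le c(1+d\sigma^{-2})^m$. This proves the claims about $\pi_V^*$.

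(b) Put $v=|z|^2=\frac14+s^2$ and $r=\xi\cdot S\xi$. The function $|\hat\psi_s|^2$ is proportional to $|e^{-r/(2z)}|^2=e^{-r/(2v)}$, so it is the density of $\mathcal N(0,vS^{-1})$. With $a=(\nu+d)/2$ and $w=(\nu+r)/(2v)$, division by the $t$-density gives
\[
\frac{|\hat\psi_s(\xi)|^2}{\pw(\xi)}=\Gamma\Big(\frac\nu2\Big)\Big(\frac{2v}\nu\Big)^{\nu/2}e^{\nu/(2v)}\,\frac{w^ae^{-w}}{\Gamma(a)}.
\]
We have $1+\|\xi\|^2\le2vw(1+\sigma^{-2})$ and $w^{a+m}e^{-w}\le\Gamma(a+m+1)\le(a+m)^{m+1}\Gamma(a)$. Since $v\ge\frac14$, it follows that
\[
(1+\|\xi\|^2)^m|\hat\psi_s(\xi)|^2\le c\,v^{m+\nu/2}d^{m+1}(1+\sigma^{-2})^m\pw(\xi).
\]
It remains to integrate against $\omega$, which has all moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first treat (a) and (b).

\textit{Step 1: Damping.} Let $\Lambda=(N/(\kappa K))^{1/3}$. Choose $g$ in \eqref{eq:delta} within $\frac1\Lambda-\frac1{1+\Lambda}$ of the infimum, and set
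\[
F(x)=\int_{\R^d}\Phi(y)\,\frac{p_x(y)\,\Lambda g(y)}{p_x(y)+\Lambda g(y)}\,dy,\qquad x\in\R^d.
\]
For $t\ge0$ we have $\frac1{1+\Lambda t}\le(1-t)^++\frac1{1+\Lambda}$, by convexity on $[0,1]$ and monotonicity on $[1,\infty)$. Taking $t=g/p_x$ gives, for $x\in\Xc$,
\begin{equation}\label{eq:damp}
|H_\Phi(x)-F(x)|\le\int\frac{p_x}{1+\Lambda g/p_x}\le\int(p_x-g)^++\frac1{1+\Lambda}\le\delta(K)+\frac1\Lambda.
\end{equation}

\textit{Step 2: Separation of variables.} The formula $\int e^{its}\omega(ds)=1/\cosh(t/2)$, at $t=\log(b/a)$, gives
\[
\frac{ab}{a+b}=\frac12\int_\R b^{1/2+is}\,a^{1/2-is}\,\omega(ds),\qquad a>0,\ b\ge0,
\]
with $0^{1/2+is}=0$. Identities of this type are familiar from the theory of matrix means, see \citet{BP}. Put $f_s=\Phi\,(\Lambda g)^{1/2+is}$, so that $\|f_s\|_{L^2}^2\le\Lambda K$. The theorems of Fubini and Plancherel yield
\[
F(x)=\frac12\int_\R\int_{\R^d}f_s(y)\overline{\psi_s(y-x)}\,dy\,\omega(ds)=\int_{\R^d}e^{ix\cdot\xi}G(\xi)\,d\xi,
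\qquad G=\frac12\int_\R\hat f_s\,\overline{\hat\psi_s}\,\omega(ds).
\]
Both double integrals converge absolutely, because each factor is square integrable for the product of $\omega$ and Lebesgue measure.

\textit{Step 3: Sampling.} The Cauchy-Schwarz inequality gives $|G|^2\le\frac14\pi_V\int|\hat f_s|^2\omega(ds)$. By Lemma~\ref{lem:dom},
\[
\mathcal I\le c\,d^{m+1}(1+\sigma^{-2})^m\int_\R\|f_s\|_{L^2}^2\,\omega(ds)\le c\,d^{m+1}(1+\sigma^{-2})^m\Lambda K .
\]
Proposition~\ref{prop:G} provides $W$ with $[H^{A,B}_W-F]_\Xc\le(\kappa\Lambda K/N)^{1/2}=1/\Lambda$. Together with \eqref{eq:damp} this proves \eqref{eq:upper}.

For (c), write $H_\Phi(x)=\E[\tilde\Phi(x+\sigma Z)]$ with $\tilde\Phi=\E[\Phi(\cdot+V')]\in\Bc$. Dividing $(A_j,B_j)$ by $\sigma$ does not change the span of the features. Now $A_1/\sigma\sim t_\nu(0,\sigma^{-2}I_d)$, and the density of $B_1/\sigma$ satisfies \eqref{eq:bias} with constant $\cb(\sigma+\sigma^{-1})^{k+1}$. Hence (b) applies.
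\end{proof}

\subsection{Lower bounds for arbitrary approximation classes}

The pseudo-dimension of a class $\mathcal F$ of functions is the VC dimension of the sets $\{(x,t)\,|\,f(x)>t\}$, $f\in\mathcal F$. For a linear space it equals the dimension. For a ReLU architecture with $P$ parameters and $\ell$ layers it is $O(P\ell\log P)$ \citep{BHLM}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0$ with the following property. For all $K,N\ge1$ there are a probability measure $\mu$ on $\Xc$ and a random payoff $\Phi$, taking finitely many values in $\Bc\cap C_c^\infty(\R^d)$, such that every class $\mathcal F$ of pseudo-dimension at most $N$ satisfies
\[
\E\Big[\inf_{f\in\mathcal F}\|f-H_\Phi\|_{L^1(\mu)}\Big]\ge\delta(K)-c_0\Big(\frac NK\Big)^{1/3}.
\]
\end{theorem}

\begin{remark}
If $\mathcal F$ is random, as for random features, then averaging gives one deterministic payoff for which the bound holds in expectation over $\mathcal F$.
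\end{remark}

\begin{proof}
\textit{Step 1: A least favourable input.} Let $J=\lceil N^{1/3}K^{2/3}\rceil$ and $\eta=\frac12(N/K)^{1/3}$. The map $x\mapsto p_x$ is continuous into $L^1$. So there is a finite set $\Xc_0\subset\Xc$ whose densities form an $\eta$-net in $L^1$ for those of $\Xc$. The functionals $\ell_x(g)=\int(p_x-g)^+$ are convex. Hence the set of $t\in\R^{\Xc_0}$ that dominate $(\ell_x(g))_{x\in\Xc_0}$ for some $g$ as in \eqref{eq:delta} is convex. It does not meet $(-\infty,\delta(K)-\eta)^{\Xc_0}$. A separating hyperplane gives a probability measure $\mu_0$ on $\Xc_0$ with $\int\ell_x(g)\mu_0(dx)\ge\delta(K)-\eta$ for all such $g$. Take $g=Kq$ with $q=\int p_x\mu_0(dx)$. If $X\sim\mu_0$ is independent of $V$, we obtain
\[
\P\big(p_X(X+V)>Kq(X+V)\big)\ge\delta(K)-\eta .
\]

\textit{Step 2: Random coding.} Draw $x_1,\dots,x_J$ independently from $\mu_0$. Let $E_j$ be the set of $y$ for which $j$ is the only index with $p_{x_j}(y)>Kq(y)$. For each $y$, Markov's inequality gives $\mu_0\{x\,|\,p_x(y)>Kq(y)\}\le1/K$. By a union bound, some realization of the points satisfies
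\[
\frac1J\sum_{j=1}^J\int_{E_j}p_{x_j}\ge\delta(K)-\eta-\frac JK.
\]
The $E_j$ are disjoint. By inner regularity we may replace their indicators by functions $\chi_j\in C_c^\infty(\R^d;[0,1])$ with disjoint supports, at a further loss of $\eta$.

\textit{Step 3: Random signs.} Let $\zeta_1,\dots,\zeta_J$ be independent uniform signs, $\Phi=\sum_j\zeta_j\chi_j$, and $\mu$ the empirical measure of the $x_j$. Then $\E[\zeta_jH_\Phi(x_j)]=\int\chi_jp_{x_j}$. Moreover $|f-H_\Phi|\ge\zeta_j(H_\Phi-T_1f)$, since $|H_\Phi|\le1$. So every random function $f$, possibly depending on $\zeta$, satisfies
\begin{equation}\label{eq:corr}
\E\big[\|f-H_\Phi\|_{L^1(\mu)}\big]\ge\delta(K)-3\Big(\frac NK\Big)^{1/3}-\E\Big[\frac1J\sum_{j=1}^J\zeta_jT_1f(x_j)\Big].
\end{equation}
Write $T_1f=-1+\int_{-1}^1\mathbf 1_{\{f>t\}}dt$. For each $t$, the sets $\{f>t\}$ with $f\in\mathcal F$ have VC dimension at most $N$. Their Rademacher average is therefore at most an absolute constant times $\sqrt{N/J}$ \citep[Section~8.3]{Ver}. As $\sqrt{N/J}\le(N/K)^{1/3}$, the theorem follows.
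\end{proof}

\section{Optimal learning by random neural networks}\label{sec:learn}

\subsection{The learning problem}

The payoff $\Phi\in\Bc$ is unknown. We observe $n$ independent copies of $(X,Y)$, independent of $(A,B)$, where $X$ has an arbitrary law $\mu$ on $\Xc$. Following \citet{G}, the response is either a simulated payoff $Y=\Phi(X+V)$ or a noisy price $Y=H_\Phi(X)+\tau Z$. In both cases the noise is independent of $X$. We fix $\tau>0$ and put $L=\sqrt{1+\tau^2}$ and $b=\log(e+\tau^{-2})$.

\emph{Random feature regression} returns $\widehat H=T_L\circ H^{A,B}_{\widehat W}$, where $\widehat W$ is the least squares solution of minimal norm. It is computed from a linear system, so there is no optimization error. The \emph{worst-case prediction error} of a method is
\[
\sup_{\Phi\in\Bc}\ \sup_\mu\ \E\big[\|\widehat H-H_\Phi\|_{L^2(\mu)}^2\big]^{1/2}.
\]
We compare it with a much larger family of methods. An \emph{algorithm with $n$ observations} knows $\mu$ and the law of $V$, and may be randomized. It adaptively chooses $n$ points in $\R^d$. At each point it receives either the value of $\Phi$, or the value of $H_\Phi$ plus fresh $\mathcal N(0,\tau^2)$ noise. Its output may be any function. Such an algorithm can simulate both kinds of data above.

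\subsection{Matching bounds for the prediction error}

\begin{theorem}\label{thm:learn}
Let $K\ge1$ and $n,N\in\N$.
\begin{itemize}
\item[(i)] In each case of Theorem~\ref{thm:upper}, with $\delta$ and $\kappa$ as specified there, random feature regression has worst-case prediction error at most
\[
\delta(K)+2(\kappa K/N)^{1/3}+3L(N/n)^{1/2}.
\]
\item[(ii)] Every algorithm with $n$ observations has worst-case prediction error at least
\[
\delta_{V,\Xc}(K)-5(bn/K)^{1/3}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:opt}
Suppose that some algorithm has worst-case error $\epsilon$ with $n$ observations, and let $\eta\in(0,1)$. Apply both parts with $K=(15/\eta)^3bn$. In cases (a) and (b), random feature regression then has error at most $\epsilon+\eta$ with $O(\kappa b\eta^{-6}n)$ nodes and $O(\kappa bL^2\eta^{-8}n)$ observations. The implied constants are absolute, and both quantities are linear in $n$.
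\end{remark}

\begin{proof}
(i) Condition on $(A,B)$ and apply Proposition~\ref{prop:MVZ} to the vector of features. Subtracting $\E[(Y-H_\Phi(X))^2]$ and taking expectations gives
\[
\E\big[\|\widehat H-H_\Phi\|_{L^2(\mu)}^2\big]\le[H^{A,B}_W-H_\Phi]_\Xc^2+8L^2N/n,
\]
with $W$ from Theorem~\ref{thm:upper}.

(ii) Use \eqref{eq:corr} with $N=bn$ and $f=\widehat H$. Condition on the internal randomness of the algorithm and on its past observations. A payoff observation then takes at most two values, since the $\chi_j$ have disjoint supports. A price observation is a variable in $[-1,1]$ plus Gaussian noise. Its conditional mutual information with $\zeta$ is therefore at most $\frac12\log(1+\tau^{-2})$. By the chain rule, the mutual information between $\zeta$ and $h=(T_1\widehat H(x_j))_{j\le J}$ is at most $bn$.

For fixed $h\in[-1,1]^J$ we have $\log\E[e^{t\zeta\cdot h}]\le t^2J/2$. As in \citet{XR}, the variational formula for relative entropy gives $t\,\E[\zeta\cdot h]\le bn+t^2J/2$ for all $t>0$. Hence the last expectation in \eqref{eq:corr} is at most $\sqrt{2bn/J}\le2(bn/K)^{1/3}$.
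\end{proof}

\subsection{Characterization of the curse of dimensionality}

\begin{theorem}\label{thm:tract}
For $d\in\N$ let $V_d$ be $\sigma_d$-non-degenerate and let $\Xc_d\subset[-M_d,M_d]^d$ be compact, where $M_d$ and $1/\sigma_d$ grow at most polynomially. Sample the weights as in Theorem~\ref{thm:upper}(a) or (b). The following are equivalent, where ``polynomial'' refers to $d$ and $1/\epsilon$ with $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Random feature regression reaches worst-case prediction error $\epsilon$ with polynomially many nodes and observations.
\item[(ii)] Some algorithm does so with polynomially many observations.
\item[(iii)] $\delta_{V_d,\Xc_d}(K)\le\epsilon$ for some polynomially bounded $K$.
\end{itemize}
If $V_d$ is Gaussian with covariance $S_d$, these are also equivalent to:
\begin{itemize}
\item[(iv)] For some $C>0$, each set $S_d^{-1/2}\Xc_d$ can be covered by at most $(2d)^C$ Euclidean balls of radius $\sqrt{C\log(2d)}$.
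\end{itemize}
\end{theorem}

\begin{remark}
For the full hypercube and $S_d=\sigma_d^2I_d$, condition (iv) holds if and only if $M_d^2/\sigma_d^2=O(\log(d)/d)$. One ball suffices in that case. Conversely, by the Gilbert-Varshamov bound the cube has at least $e^{d/8}$ vertices at mutual distance at least $M_d\sqrt d$, and for large $d$ two of them share a ball.

On the other hand, fix $M$, $\sigma$ and $s$. Consider scenarios that are sums of a point of the cube with at most $s$ non-zero entries, a point of the cube in an $s$-dimensional factor space, and a vector of norm $O(\sqrt{\log d})$. They satisfy (iv) for $S_d=\sigma^2I_d$. By case (c), Gonon's network learns every bounded payoff on such a domain at polynomial cost. This holds in every $\sigma$-non-degenerate model and needs no knowledge of the factor space.
\end{remark}

\begin{proof}
Clearly (i) implies (ii). Theorem~\ref{thm:learn}(ii) shows that (ii) implies (iii), and Theorem~\ref{thm:learn}(i) shows that (iii) implies (i). Since $\delta$ is invariant under a common invertible linear change of $V$ and $\Xc$, we may assume $V_d=Z$ in the rest of the proof.

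Suppose that $J$ balls of radius $r$ with centres $z_j$ cover $\Xc_d$, and take $g=\frac KJ\sum_jp_{z_j}$. If $\|x-z_j\|\le r$, then
\[
\int(p_x-g)^+\le\frac JK\int\frac{p_x^2}{p_{z_j}}\le\frac JKe^{r^2}.
\]
So (iv) implies (iii).

Conversely, let $\delta(K)\le\frac14$, $J=\lceil4K\rceil$ and $r^2=8\log(4J)$. Suppose that $\Xc_d$ contains $J$ points at mutual distance at least $r$. Their Voronoi cells satisfy $\int_{E_j}p_{x_j}\ge1-Je^{-r^2/8}=\frac34$. Every $g$ in \eqref{eq:delta} then has $\frac1J\sum_j\int(p_{x_j}-g)^+\ge\frac34-\frac KJ\ge\frac12$, a contradiction. Thus a maximal $r$-separated set has fewer than $J$ points, which gives (iv).
\end{proof}

\section{Black-Scholes type PDEs on the hypercube}\label{sec:pde}

Let $\mathcal L$ be a $d$-dimensional L\'evy process with Gaussian covariance matrix $\Sigma$, where $T\Sigma\succeq\sigma^2I_d$. Then $V=\mathcal L_T$ is $\sigma$-non-degenerate. By the solution of the associated Kolmogorov PDE with payoff $\varphi$ we mean $u(t,s)=\E[\varphi(s\exp(\mathcal L_t))]$, with products and exponentials taken componentwise. For its identification with classical solutions see \citet[Proposition~3.9]{G}. Thus $u(T,\exp(x))=H_\Phi(x)$ with $\Phi=\varphi\circ\exp$. In this section $M$ and $\sigma$ are fixed and $\Xc=[-M,M]^d$.

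\subsection{The exact learning curve}

Let $a=M/\sigma$ and let $\phi$ be the standard normal density on $\R$. For a probability measure $\alpha$ on $[-a,a]$ put $q_\alpha=\alpha*\phi$ and
\[
\iota_\alpha(u,y)=\log\frac{\phi(y)}{q_\alpha(u+y)}=-\log\int e^{(v-u)y-(v-u)^2/2}\alpha(dv),\qquad|u|\le a,\ y\in\R .
\]
This function is jointly continuous, with the weak topology for $\alpha$, and
\begin{equation}\label{eq:iota}
|\iota_\alpha(u,y)|\le2a|y|+2a^2 .
\end{equation}
The mutual information $I(\alpha)=\int\E[\iota_\alpha(u,Z)]\alpha(du)$ has a unique maximizer $\alpha_*$. Its maximum $\Cs$ is the \emph{capacity}, and $\E[\iota_{\alpha_*}(u,Z)]=\Cs$ on the support of $\alpha_*$ \citep{Smith}. The entropy power inequality and the Gaussian maximum entropy bound give
\[
\tfrac12\log\big(1+\tfrac{2a^2}{\pi e}\big)\le\Cs\le\tfrac12\log(1+a^2).
\]
The \emph{dispersion} is $\Ds=\int\Var(\iota_{\alpha_*}(u,Z))\alpha_*(du)$. By the preceding identity it is also the variance of $\iota_{\alpha_*}(X,Z)$ for $X\sim\alpha_*$ independent of $Z$. It is positive, since otherwise $q_{\alpha_*}(u+\cdot)=e^{-\Cs}\phi$ for some $u$, which would force $\Cs=0$.

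\begin{theorem}\label{thm:cube}
Let $A_1\sim t_\nu(0,I_d)$ and $z\in\R$, and let $N_d\in\N$ satisfy
\begin{equation}\label{eq:scale}
\log N_d=d\,\Cs+z\sqrt{d\,\Ds}+o(\sqrt d).
\end{equation}
\begin{itemize}
\item[(i)] For networks with $N_d$ nodes, and with $\mathcal L$ ranging over all models as above,
\[
\lim_{d\to\infty}\ \sup_{\mathcal L}\ \sup_{|\varphi|\le1}\ \E\Big[\inf_{W\in\R^{N_d}}\ \sup_{x\in[-M,M]^d}|H^{A,B}_W(x)-u(T,\exp(x))|\Big]=Q(z).
\]
\item[(ii)] For random feature regression with $N_d$ observations and $\lceil N_d/d\rceil$ nodes, the supremum over $\mathcal L$ of the worst-case prediction error converges to $Q(z)$.
\item[(iii)] Consider the Black-Scholes model with $T\Sigma=\sigma^2I_d$. For any classes of pseudo-dimension at most $N_d$, the worst-case uniform error has limit inferior at least $Q(z)$. The same holds for the worst-case prediction error of any algorithms with $N_d$ observations.
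\end{itemize}
\end{theorem}

\begin{remark}
Part (i) implies \eqref{eq:main}. Since $\Cs>0$, the curse of dimensionality is present at every fixed volatility, however large. With $e^{d(\Cs-\eta)}$ nodes or observations, $\eta>0$, no method is asymptotically better in the worst case than the zero function.
\end{remark}

\begin{proof}
Write $\delta_d=\delta_{\sigma Z,[-M,M]^d}$. It suffices to show that $\delta_d(K_d)\to Q(z)$ for every sequence $K_d$ satisfying \eqref{eq:scale}. Indeed, \eqref{eq:scale} is unaffected by polynomial factors. The upper bounds then follow from Theorems~\ref{thm:upper}(c) and~\ref{thm:learn}(i) with $K_d=N_d/(d^2\kappa)$. The lower bounds follow from Theorems~\ref{thm:lower} and~\ref{thm:learn}(ii) with $K_d=dN_d$. By scaling we assume $\sigma=1$ and $M=a$.

\textit{Step 1: Lower bound.} Let $X\sim\alpha_*^{\otimes d}$, $q=q_{\alpha_*}^{\otimes d}$ and $E_x=\{p_x>dK_dq\}$. Markov's inequality gives $\P(y\in E_X)\le1/(dK_d)$ for each $y$. So every $g$ in \eqref{eq:delta} satisfies
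\[
\sup_x\int(p_x-g)^+\ge\E\Big[\int_{E_X}(p_X-g)\Big]\ge\P\Big(\sum_{i=1}^d\iota_{\alpha_*}(X_i,Z_i)>\log(dK_d)\Big)-\frac1d.
\]
By the central limit theorem the right-hand side tends to $Q(z)$.

\textit{Step 2: Upper bound.} We use a mixture over types, as in \citet{Hayashi}. Take a grid of $\lceil d^{1/3}\rceil$ points in $[-a,a]$ that comes within $ad^{-1/3}$ of every point of the interval. For $x\in[-a,a]^d$, let $\alpha_x$ be the empirical measure of its coordinates and $\tilde\alpha_x$ that of the coordinates rounded to the grid. The number $R_d$ of possible measures $\tilde\alpha_x$ satisfies $\log R_d\le\lceil d^{1/3}\rceil\log(d+1)=o(\sqrt d)$. With $g=\frac{K_d}{R_d}\sum_{\tilde\alpha}q_{\tilde\alpha}^{\otimes d}$ we get
\begin{equation}\label{eq:types}
\delta_d(K_d)\le\sup_x\P\big(S_x>\log K_d-\log R_d\big),\qquad S_x=\sum_{i=1}^d\iota_{\tilde\alpha_x}(x_i,Z_i).
\end{equation}
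By joint convexity of the relative entropy $\mathrm{KL}$,
\[
\E[S_x]=d\,I(\alpha_x)+d\,\mathrm{KL}(q_{\alpha_x}\|q_{\tilde\alpha_x})\le d\,I(\alpha_x)+\tfrac12a^2d^{1/3}.
\]
Choose a subsequence and points $x=x(d)$ along which the limit superior of the right-hand side of \eqref{eq:types} is attained. By compactness we may assume that $\alpha_x$, and hence $\tilde\alpha_x$, converges weakly to some $\alpha$. By \eqref{eq:iota}, all moments of $\iota_\alpha(u,Z)$ are bounded and jointly continuous in $(\alpha,u)$.

If $\alpha\ne\alpha_*$, then $I(\alpha_x)\to I(\alpha)<\Cs$, and the probability tends to zero by Chebyshev's inequality. If $\alpha=\alpha_*$, then $\Var(S_x)/d\to\Ds$ and $\E[S_x]\le d\Cs+o(\sqrt d)$. Lyapunov's central limit theorem then bounds the limit by $Q(z)$.
\end{proof}

\subsection{Payoffs given by small networks}

The payoffs in Theorem~\ref{thm:lower} have long descriptions. For random features, the exponent $\Cs$ persists even for payoffs on which deep networks are efficient.

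\begin{proposition}\label{prop:deep}
Let $V=\sigma Z$ and $0<\eta<\Cs$. There are finite sets $\mathcal P_d\subset\Bc$ of ReLU networks of size polynomial in $d$ with the following properties.
\begin{itemize}
\item[(i)] For $\Phi\in\mathcal P_d$, some ReLU network of size polynomial in $d$ and $1/\epsilon$ approximates $H_\Phi$ to uniform accuracy $\epsilon$ on $[-M,M]^d$.
\item[(ii)] If $\mathcal F_d$ is the span of at most $e^{d(\Cs-\eta)}$ arbitrary random functions, then
\[
\lim_{d\to\infty}\max_{\Phi\in\mathcal P_d}\E\Big[\inf_{f\in\mathcal F_d}\sup_{[-M,M]^d}|f-H_\Phi|\Big]=1.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Assume $\sigma=1$ and $d$ large. Let $\ell=\lceil C\log d\rceil$, $r=\lfloor\ell(\Cs-\eta/2)/\log2\rfloor$ and $t=e^{\ell(\Cs-\eta/4)}$. In dimension $\ell$, draw points $x_j$, $j\in\{0,1\}^r$, independently from $\alpha_*^{\otimes\ell}$. Put $q=q_{\alpha_*}^{\otimes\ell}$ and $Y=x_j+Z$. By \eqref{eq:iota} and Chernoff's bound, $\P(p_{x_j}(Y)\le e\,t\,q(Y))$ decays exponentially in $\ell$. The probability that $p_{x_{j'}}(Y)>tq(Y)$ for some $j'\neq j$ is at most $2^r/t\le e^{-\ell\eta/4}$.

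Put $\lambda_j(y)=x_j\cdot y-\|x_j\|^2/2$. For $C$ large we can therefore fix the points so that, for uniform $j$, with probability at least $1-d^{-2}$,
\begin{equation}\label{eq:margin}
\lambda_j(Y)\ge1+\max_{j'\ne j}\lambda_{j'}(Y).
\end{equation}
Let $s_0=1$, and for $0\ne\beta\in\{0,1\}^r$ let
\[
s_\beta=T_1\Big(\max_{\beta\cdot j\text{ even}}\lambda_j-\max_{\beta\cdot j\text{ odd}}\lambda_j\Big).
\]
On the event \eqref{eq:margin} we have $s_\beta(Y)=(-1)^{\beta\cdot j}$.

Split the coordinates into $n_0=\lfloor d/\ell\rfloor$ blocks of length $\ell$ and ignore the rest. For $\beta\in\{0,1\}^{rn_0}$, define $\Phi_\beta$ by applying $s_{\beta_i}$ to block $i$ and combining the outputs successively by $(s,s')\mapsto|s+s'|-1$. This map preserves $[-1,1]$ and multiplies signs. Since $2^r$ is polynomial in $d$, the $\Phi_\beta$ are ReLU networks with polynomial size and Lipschitz constant. They form $\mathcal P_d$. Part (i) follows, in the manner of \citet{GHJW}, by averaging copies of $\Phi_\beta(\cdot+Z)$ and applying Hoeffding's inequality on a fine grid.

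For $j\in\{0,1\}^{rn_0}$ let $x_j\in[-M,M]^d$ be the concatenation of the corresponding points, padded with zeros. The average over $j$ of $|H_{\Phi_\beta}(x_j)-(-1)^{\beta\cdot j}|^2$ is at most $4/d$. The characters $j\mapsto(-1)^{\beta\cdot j}$ are orthonormal. So their mean squared distance from a space of dimension $N$ is at least $1-N2^{-rn_0}$. These distances are at most one, hence the same bound holds for the mean distance. As $2^{rn_0}=e^{d(\Cs-\eta/2)-o(d)}$, this gives the lower bound in (ii). The upper bound is attained by $f=0$.
\end{proof}

\subsection{The max-call example}

We return to the experiment of \citet[Section~5.3]{G}. Let $V_i=U+\sigma Z_i$, where $U$ is independent of $Z$, has a law not depending on $d$, and satisfies $\E[e^U]<\infty$. A Gaussian $U$ gives the Black-Scholes model with equal correlations used there. For a strike $K_0>0$ put
\[
H_d(x)=\E\Big[\big(\max_{i\le d}e^{x_i+V_i}-K_0\big)^+\Big].
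\]
In this subsection $X$ is uniform on $[-M,M]^d$, and $\|\cdot\|_2$ is the $L^2$-norm for the uniform distribution on the cube or on $[-M,M]$. Let $A_1,\dots,A_N$ be i.i.d.\ with any rotation-invariant law. Let $\Rc$ be the space of all sums $\sum_{j=1}^Nf_j(A_j\cdot x)$ with continuous $f_j$.

\begin{theorem}\label{thm:max}
We have $\Var(H_d(X))=d^{-1+o(1)}$. If $1\le N\le d^{\mathfrak p}$ for a fixed $\mathfrak p$, then
\[
\lim_{d\to\infty}\frac{\E\big[\inf_{f\in\Rc}\|f-H_d\|_2^2\big]}{\Var(H_d(X))}=1 .
\]
\end{theorem}

\begin{remark}
In particular, the networks of that experiment satisfy no error bound $Cd^{C}N^{-\gamma}$ with $\gamma>0$, whatever the sample size. Training the biases and the activation functions does not help. As in the experiment, the output of the network is not truncated here. The theorem is asymptotic and makes no claim about the error at $d=50$.
\end{remark}

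The cube is not rotation invariant, and the functions $f_j$ are unrestricted. We handle both points by combining a random restriction of the coordinates with the classical fact that the derivative tensors of a ridge function have rank one (see, e.g., \citealp{LP}). Let $\Pi$ be the orthogonal projection onto the closure of $\Rc$.

\begin{lemma}\label{lem:ridge}
Let $r\in\N$ and let $h\in L^2([-M,M])$ be orthogonal to all polynomials of degree less than $r$. Put $h_i(x)=h(x_i)$. Then $\E[\|\Pi h_i\|_2^2]\le C_r\sqrt N\,d^{-r/2}\|h\|_2^2$, where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
We may take $M=1$ and $i=1$. Let $\chi$ be the $r$-fold integral of $h$ from $-1$. By orthogonality $\chi^{(l)}(\pm1)=0$ for $l<r$. Also $\|\chi^{(l)}\|_2\le2^r\|h\|_2$ for $l\le r$. Let $\eta(u)=(1-u^2)^{2r}$ and $\theta=\E[\eta(X_1)]$.

Given $X$, form $J\subset\{2,\dots,d\}$ by including each $i$ independently with probability $\eta(X_i)$. Then $|J|$ is binomial with parameters $d-1$ and $\theta$. Put $J'=J\cup\{1\}$, and let $\mathcal G$ be generated by $J$ and $(X_i)_{i\notin J'}$. Given $\mathcal G$, the coordinates in $J'$ are independent. The first is uniform, and the others have density $\eta/\theta$ with respect to the uniform law.

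Fix $A$ and $f\in\Rc$, and freeze the coordinates outside $J'$. Define a tensor of order $r$ on $\R^{J'}$ by
\[
\mathcal Tf=2^{-|J'|}\int_{[-1,1]^{J'}}f\ \nabla^r\Big(\chi(x_1)\prod_{i\in J}\frac{\eta(x_i)}\theta\Big)\,dx_{J'}.
\]
For a multi-index $\alpha$ with $|\alpha|=r$, the corresponding entries equal $\E[f\phi_\alpha|\mathcal G]$, where
\[
\phi_\alpha=\chi^{(\alpha_1)}(X_1)\prod_{i\in J}\frac{\eta^{(\alpha_i)}(X_i)}{\eta(X_i)}.
\]
For $1\le l\le r$ the function $\eta^{(l)}/\eta$ has mean zero and finite variance under $\eta/\theta$. Hence functions $\phi_\alpha$ whose multi-indices have different supports in $J$ are conditionally orthogonal. Each support belongs to at most $C_r$ entries, and $\E[\phi_\alpha^2|\mathcal G]\le C_r\|h\|_2^2$. Bessel's inequality gives
\[
\|\mathcal Tf\|^2\le C_r\|h\|_2^2\,\E[f^2|\mathcal G].
\]

If the $f_j$ are smooth, integration by parts produces no boundary terms. It shows that $\mathcal Tf$ lies in the span of the $N$ tensors $((A_j)_{J'})^{\otimes r}$. This extends to continuous $f_j$ by uniform approximation. Let $P_J$ be the projection onto this span. Then
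\[
\E[fh_1|\mathcal G]=\langle\mathcal Tf,e_1^{\otimes r}\rangle=\langle\mathcal Tf,P_Je_1^{\otimes r}\rangle.
\]
Average over $\mathcal G$, apply the Cauchy-Schwarz inequality and take the supremum over $\|f\|_2\le1$. This gives
\[
\|\Pi h_1\|_2^2\le C_r\|h\|_2^2\,\E\big[\|P_Je_1^{\otimes r}\|^2\,\big|\,A\big].
\]

Now fix $J$ and average over $A$. By rotation invariance we may replace $e_1$ by an independent uniform unit vector $\Theta$ in $\R^{J'}$. Let $\mathcal K$ be the second moment operator of $\Theta^{\otimes r}$ and $\Theta'$ an independent copy of $\Theta$. The average equals
\[
\E[\operatorname{tr}(P_J\mathcal K)]\le\sqrt N\,\|\mathcal K\|_{\mathrm{HS}}=\sqrt N\,\E[(\Theta\cdot\Theta')^{2r}]^{1/2}\le C_r\sqrt N\,|J'|^{-r/2}.
\]
Finally, $\E[|J'|^{-r/2}]\le C_rd^{-r/2}$ by Chernoff's bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $g(t)=\E[(e^{t+U}-K_0)^+]$. This function is convex and $g(-\infty)=0$. Its right derivative satisfies $0\le g'(t)\le e^t\E[e^U]$ and $g'(t)\to\infty$ as $t\to\infty$. Put $Q_t(u)=Q((t-u)/\sigma)$ and $\bar Q_t=\E[Q_t(X_1)]$. Then
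\[
H_d(x)=\E\big[g\big(\max_i(x_i+\sigma Z_i)\big)\big]=\int_\R g'(t)\Big(1-\prod_{i=1}^d(1-Q_t(x_i))\Big)dt.
\]
Up to an additive constant, $\E[H_d(X)|X_i=u]$ is the positive increasing function
\[
w(u)=\int_\R g'(t)(1-\bar Q_t)^{d-1}Q_t(u)\,dt .
\]

\textit{Step 1: Size of $w$.} Uniformly in $|u|\le M$ we have $\log Q_t(u)\sim-t^2/(2\sigma^2)$ as $t\to\infty$. So for $j\in\{1,2\}$ and $0<\epsilon<\frac12$ there is $C_\epsilon$ with $Q_t(M)^j\le C_\epsilon\bar Q_t^{\,j-\epsilon}$ for all $t\in\R$. Moreover $\int g'(t)\bar Q_t^{\,\epsilon}dt<\infty$, and $\sup_{0\le y\le1}(1-y)^{(d-2)/2}y^{j-2\epsilon}=O(d^{-j+2\epsilon})$. Therefore
\begin{equation}\label{eq:int}
\int_\R g'(t)(1-\bar Q_t)^{(d-2)/2}Q_t(M)^j\,dt\le d^{-j+o(1)}.
\end{equation}
In particular $w(M)\le d^{-1+o(1)}$. Let $t_d$ solve $\bar Q_{t_d}=1/d$. Restricting the integral defining $w$ to $[t_d,t_d+1]$ gives $w(-M)\ge d^{-1-o(1)}$. Thus $w=d^{-1+o(1)}$ uniformly on $[-M,M]$.

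\textit{Step 2: The price is asymptotically additive.} Let $\Delta_i$ be the identity minus averaging over $x_i$. For $i\ne j$,
\[
\Delta_i\Delta_jH_d=-\int_\R g'(t)(Q_t(x_i)-\bar Q_t)(Q_t(x_j)-\bar Q_t)\prod_{l\ne i,j}(1-Q_t(x_l))\,dt.
\]
Since $\|1-Q_t\|_2^2\le1-\bar Q_t$, Minkowski's inequality and \eqref{eq:int} give $\|\Delta_i\Delta_jH_d\|_2\le d^{-2+o(1)}$. Write $H_d^0=H_d-\E[H_d(X)]$. The orthogonal Hoeffding decomposition yields
\begin{equation}\label{eq:add}
\Big\|H_d^0-\sum_{i=1}^d\big(w(x_i)-\E[w(X_1)]\big)\Big\|_2^2\le\sum_{i<j}\|\Delta_i\Delta_jH_d\|_2^2\le d^{-2+o(1)}.
\end{equation}

\textit{Step 3: The additive part has high degree.} Fix $0<\epsilon<M$. As $t\to\infty$ we have $Q_t(M-2\epsilon)/Q_t(M-\epsilon)\to0$. For each fixed $t_0$, the range $t\le t_0$ contributes at most $g(t_0)(1-\bar Q_{t_0})^{d-1}$ to $w$, which is negligible by Step~1. Hence $w(M-2\epsilon)/w(M-\epsilon)\to0$ as $d\to\infty$. By monotonicity $\|w\|_2^2\ge\frac{\epsilon}{2M}w(M-\epsilon)^2$. So $w/\|w\|_2$ tends to zero uniformly on $[-M,M-2\epsilon]$ for every $\epsilon$, and therefore weakly in $L^2$.

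Fix an integer $r>\mathfrak p+2$. Let $h$ be $w$ minus its projection onto the polynomials of degree less than $r$. Weak convergence gives $\|w-h\|_2=o(\|w\|_2)$. Put $\Psi=\sum_ih_i$. Then $\|\Psi\|_2^2=d\|h\|_2^2=d^{-1+o(1)}$, and \eqref{eq:add} gives $\|H_d^0-\Psi\|_2=o(\|\Psi\|_2)$. This proves the claim about the variance.

\textit{Step 4: Conclusion.} By Lemma~\ref{lem:ridge},
\[
\E[\|\Pi\Psi\|_2^2]\le d\sum_{i=1}^d\E[\|\Pi h_i\|_2^2]\le C_r\,d^{1+(\mathfrak p-r)/2}\|\Psi\|_2^2=o(\|\Psi\|_2^2).
\]
Hence $\E[\|\Pi H_d^0\|_2^2]=o(\|H_d^0\|_2^2)$. Since $\Rc$ contains the constants, we have $\inf_{f\in\Rc}\|f-H_d\|_2^2=\|H_d^0\|_2^2-\|\Pi H_d^0\|_2^2$, and the theorem follows.
\end{proof}

\end{document}
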